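# The Optimal Speed-Up from Free Clients in Prioritized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Prioritized Federated Learning, a server trains a model for a set of priority clients and may also draw on $N$ free clients whose relevance is unknown. We determine how far free clients can reduce the number of rounds in which the priority clients must take part. Suppose that all losses are convex and $L$-smooth, that the priority objective is $\mu$-strongly convex, and that some unknown mixture of the free losses matches its curvature to within $\delta$. With exact local gradients and $\kappa=L/\mu$, we show that
$$\sqrt{\delta/\mu}+(\kappa\ln N)^{1/3}$$
priority rounds suffice, up to logarithmic factors. The priority clients alone need $\sqrt\kappa$ rounds. The bound does not depend on the dimension, there is no bias term, and no individual free client has to be aligned. For $\delta=0$, the convex rate improves from $T^{-2}$ to $T^{-3}$ up to logarithms, and the cost of an $\varepsilon$-stationary point of a nonconvex objective falls from $\varepsilon^{-2}$ to $\varepsilon^{-4/3}$. All three bounds are optimal up to logarithmic factors once $N$ exceeds a fixed polynomial in the number of priority gradient evaluations. The lower bounds allow randomization, local training, and complete knowledge of the free losses.

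## 1 Introduction

In Federated Learning (FL) [2], a server minimizes a weighted sum of client losses without collecting the clients' data. Ravi and Shomorony [1] introduced a prioritized version, in which only a designated set $\mathcal P$ of clients defines the objective
$$F(w)=\sum_{i\in\mathcal P}p_iP_i(w),\qquad w\in\mathbb R^d. \tag{1}$$
The remaining *free* clients have losses $F_1,\dots,F_N$ and offer their computation. Paying and non-paying users of a service are the motivating example.

Their algorithm, FedALIGN, admits a free client whose loss at the current model is close to the priority loss. Its error bound has the form $(C+\theta_T\Gamma)/T+\rho_T$. Admitting more clients shrinks the factor $\theta_T$ on the heterogeneity $\Gamma$, but adds a bias $\rho_T$. They ask how free clients should be chosen and how speed trades against bias. We answer both questions in the minimax sense, with cost measured by the number of rounds that involve priority clients.

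**Aligning Mixtures of Clients.** A group of free clients can be useful even when none of its members is. For example, suppose each priority client has a look-alike among the free clients, a situation that [1] suggests for future study. Every free loss may then be far from $F$, although a suitable average of them equals $F$.

**Proposed Model.** For a probability vector $\lambda$ on the free clients, put $F_\lambda=\sum_k\lambda_kF_k$ and
$$\delta(\lambda)=\operatorname{Lip}(\nabla F-\nabla F_\lambda),\qquad \delta_*=\min_\lambda\delta(\lambda). \tag{2}$$
For twice differentiable losses, $\delta(\lambda)=\sup_w\|\nabla^2F(w)-\nabla^2F_\lambda(w)\|$. The server does not know which mixture is good. It has to learn one from the same priority rounds that it uses to optimize, and it may have far fewer such rounds than there are weights.

**FedBLEND and Our Contributions.** We give a deterministic algorithm, FedBLEND, that reweights the free clients according to how well their mixture predicted the last change in the priority gradient. The table shows its number of priority rounds, omitting logarithmic factors other than $\ln N$. Here $R$ bounds the initial distance to a minimizer and $\Delta$ bounds the initial gap.

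| Setting | Priority clients alone | With free clients |
|---|---|---|
| Strongly convex | $\sqrt\kappa$ | $\sqrt{\delta_*/\mu}+(\kappa\ln N)^{1/3}$ |
| Convex, error $\varepsilon$ | $\sqrt{LR^2/\varepsilon}$ | $\sqrt{\delta_*R^2/\varepsilon}+(LR^2\ln N/\varepsilon)^{1/3}$ |
| Nonconvex, gradient norm $\varepsilon$ | $L\Delta/\varepsilon^2$ | $\delta_*\Delta/\varepsilon^2+(L\Delta/\varepsilon^2)^{2/3}(\ln N)^{1/3}$ |

The middle column is classical [3, 4]. Theorems 1 and 2 prove the last column. Theorem 3 shows that, for polynomially large $N$, no algorithm improves on the better of the two columns by more than logarithmic factors.

In each row, the first term is the cost of using the best mixture when it is known. The second is the price of not knowing it. Free clients can thus change the exponent of the convergence rate, and no bias has to be accepted in return.

## 2 Problem Setting and Related Works

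The weights $p_i\ge0$ in (1) sum to one and are known to the server. In a *priority round*, the server sends arbitrary messages to the priority clients. Each of them evaluates the value and gradient of its own loss at up to $E$ adaptively chosen points and returns the results. This covers $E$ local gradient steps. A *free round* is the same exchange with the free clients, at one point.

Evaluations are exact. For the empirical losses of [1], an evaluation is one pass over the local data. Throughout, $N\ge3$, norms are Euclidean, and $C$ denotes absolute constants.

**Optimization with a Known Proxy.** If a $\delta$-similar convex proxy is given, $O(\sqrt{\delta/\mu}\,\ln(1/\varepsilon))$ gradients of $F$ suffice when $\delta\ge\mu$ [6]. See [7] for the corresponding communication lower bound and [8, 9, 10] for stochastic and robust variants. These methods do not learn the proxy. In our setting, the uniform mixture and every single client may have misalignment of order $L$, and then these guarantees give no speed-up. Our surrogate (3) is the gradient-corrected one of DANE [5].

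**Learning Client Weights.** MeritFed [11] and SP-CACW [12] adapt aggregation weights to a target client within stochastic gradient methods. Mansour et al. [13] study the sample complexity of targets near an unknown mixture of sources. Dorn [14, Section 5] calibrates mixture predictors of gradients with a preliminary batch of queries. Our algorithm never has to identify the mixture. To our knowledge, the round complexities in the last column of the table are new.

**Learning Curvature.** The closest algorithmic work is that of Jiang, Jin and Mokhtari [15] and Jiang and Mokhtari [16]; see also [17]. We take from it the idea of running an online learner inside the accelerated scheme of Monteiro and Svaiter [19]. The method of [16] learns a Hessian matrix, assumes Lipschitz Hessians, and attains $O(\min\{T^{-2},\sqrt{d\ln T}\,T^{-5/2}\})$. Its gain begins only when $T$ exceeds the dimension.

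For quadratic losses, Jambulapati et al. [18] recover a preconditioner from a dictionary of positive semidefinite matrices. When the target is an exact mixture, they need only polylogarithmically many products with it. Theorem 3 shows that this does not extend to general convex losses.

**Other Ingredients.** We use the standard exponential weights bound [20]. Correcting a synthetic distribution through its prediction errors is the idea behind private multiplicative weights [21, 24]. Controlling a second moment by co-coercivity is familiar from variance reduction [22]. Our lower bounds build on Nesterov's chain [3], its division between two machines [7], links with a flat region [23], and the nonconvex chain of [4]. The additional difficulty here is to hide a chain inside the convex hull of $N$ functions that the algorithm knows completely.

## 3 FedBLEND and Convergence Analysis

### 3.1 FedBLEND

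The server keeps a probability vector $\pi$ on the free clients, initially uniform, and a parameter $\ell>0$. Given a point $u$ and a vector $r$, it forms the surrogate
$$m(w)=F_\pi(w)-F_\pi(u)+\langle r-\nabla F_\pi(u),\,w-u\rangle+\frac\ell2\|w-u\|^2. \tag{3}$$
Thus $m(u)=0$ and $\nabla m(u)=r$. Only free rounds are needed to minimize $m$.

For a step from $u$ to $u^+$ and a function $G$, write
$$s=u^+-u,\qquad h[G]=\nabla G(u^+)-\nabla G(u),\qquad D[G]=G(u^+)-G(u)-\langle\nabla G(u),s\rangle .$$
Let $\operatorname{dir}(x)=x/\|x\|$, with $\operatorname{dir}(0)=0$. To *reweight with scores $c$ at rate $\beta$* means to multiply each $\pi_k$ by $e^{\beta c_k}$ and normalize.

**Convex objectives.** The subroutine $\mathrm{Prox}(y)$ sets $u=y$ and obtains $r=\nabla F(y)$ in one priority round. While $\|r\|>\ell\|u-y\|$, it performs the following *trial*.

1. Using free rounds, find $u^+$ with $\|\nabla m(u^+)\|\le\|r\|/4$.
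2. In one priority round, obtain $r^+=\nabla F(u^+)+\ell(u^+-y)$.
3. Reweight at rate $\beta=\ell/(2L)$ with scores $c_k=\langle h[F_k],\operatorname{dir}(r^+)\rangle/\|r\|$.
4. Replace $(u,r)$ by $(u^+,r^+)$.

It then returns $u$. The weights $\pi$ carry over from one call to the next.

The outer loop is that of [19]. Start from $x_0=z_0=w_0$ and $A_0=0$. For $j\ge0$, let $a_j>0$ solve $\ell a_j^2=A_j+a_j$, and set
$$A_{j+1}=A_j+a_j,\quad y_j=\frac{A_jx_j+a_jz_j}{A_{j+1}},\quad x_{j+1}=\mathrm{Prox}(y_j),\quad z_{j+1}=z_j-a_j\nabla F(x_{j+1}). \tag{4}$$
The last gradient is already known when $\mathrm{Prox}$ returns.

**Nonconvex objectives.** Start by querying $u=w_0$, and stop as soon as a queried point has $\|\nabla F\|\le\varepsilon$. Until then, repeat the following trial with $r=\nabla F(u)$.

1. Run gradient descent on $m$ from $u$ with step size $1/(L+\ell)$. Stop at the first point $u^+$ with $\|\nabla m(u^+)\|\le\varepsilon/2$ or $m(u^+)\le-\varepsilon^2/(25\ell)$.
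2. In one priority round, obtain $F(u^+)$ and $\nabla F(u^+)$. Define the linear functional
$$c[G]=\operatorname{sign}(D[F-F_\pi])\frac{D[G]}{\|s\|^2}+\frac{\langle h[G],\operatorname{dir}(h[F-F_\pi])\rangle}{\|s\|}. \tag{5}$$
3. If $c[F-F_\pi]\le\ell/4$, *accept* the step and set $u=u^+$. Otherwise *reject* it and reweight at rate $\beta=\ell/(36L^2)$ with scores $c_k=c[F_k]$.

As in FedALIGN, selection uses one scalar per free client. Here the scalar measures how that client would correct the error of the current mixture.

### 3.2 Convergence Analysis

**Assumption 1** (Smoothness). *The gradients of $F,F_1,\dots,F_N$ are $L$-Lipschitz.*

**Assumption 2** (Convexity). *The functions $F,F_1,\dots,F_N$ are convex, and $F$ attains its minimum $F^*$ at a point $w^*$ with $\|w^*-w_0\|\le R$.*

We assume no bound on the gradients or on the heterogeneity. Define
$$K(\lambda)=\sum_k\lambda_k\ln(N\lambda_k)\in[0,\ln N].$$

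**Theorem 1** (Convex objectives). *Let Assumptions 1 and 2 hold. Let $\lambda$ be any mixture, and let $\ell>0$ satisfy $\ell\ge5\delta(\lambda)$. Then $F(x_J)-F^*\le2\ell R^2/J^2$, and FedBLEND computes $x_J$ with $E=1$ in at most*
$$J\bigl(5+4\ln(2+L/\ell)\bigr)+\frac{8L\,K(\lambda)}{\ell} \tag{6}$$
*priority rounds. This has two consequences.*

*(a) Run copies with $\ell=2^iL/T$, $0\le i\le\lceil\log_2(48T)\rceil$, side by side for $T$ priority rounds, so that $E=O(\ln 2T)$. The queried point $\hat w$ of smallest priority loss satisfies*
$$F(\hat w)-F^*\le\frac{CR^2\ln^2(2T)}{T^2}\,\min_\lambda\Bigl\{\delta(\lambda)+\frac{L\,(1+K(\lambda))}{T}\Bigr\}. \tag{7}$$

*(b) If $F$ is $\mu$-strongly convex, FedBLEND with restarts reduces the gap by a factor $\varepsilon\le1/2$ in*
$$O\Bigl(\bigl(\sqrt{\delta_*/\mu}+(\kappa\ln N)^{1/3}\bigr)\ln(2\kappa)\ln(1/\varepsilon)\Bigr)$$
*priority rounds.*

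**Theorem 2** (Nonconvex objectives). *Let Assumption 1 hold and let $F(w_0)-\inf F\le\Delta$. For every mixture $\lambda$ and every $\ell>0$ with $\ell\ge12\delta(\lambda)$, FedBLEND finds a point with $\|\nabla F\|\le\varepsilon$ in at most*
$$2+\frac{25\,\ell\Delta}{\varepsilon^2}+\frac{576\,L^2K(\lambda)}{\ell^2} \tag{8}$$
*priority rounds. With $Q=L\Delta/\varepsilon^2$ and $\ell=\max\{12\delta_*,\,L(\ln N/Q)^{1/3}\}$, this is*
$$O\bigl(1+\delta_*\Delta/\varepsilon^2+Q^{2/3}(\ln N)^{1/3}\bigr).$$

Both theorems are proved in Appendix A.

**The trade-off in $\ell$.** The algorithm progresses as if $F$ were $\ell$-smooth. It pays for this with a one-time learning cost, the last term of (6) or (8). This cost takes the place of the bias $\rho_T$ of [1]. Convexity of the free losses lowers it from $(L/\ell)^2K$ to $(L/\ell)K$, which is what produces the cube root.

Part (a) needs no knowledge of $\lambda$ or $\delta_*$. A geometric grid over $\ell$ likewise removes the need to know $\delta_*$ in the other statements.

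**The selection cost $K(\lambda)$.** If $\lambda$ is uniform on a fraction $\alpha$ of the free clients, then $K(\lambda)=\ln(1/\alpha)$, however large $N$ is. The other clients need no relation to $F$.

**What counts as misalignment.** Adding affine functions to the free losses does not change $\delta(\lambda)$. The free clients' minimizers can therefore be arbitrarily far from $w^*$. In least squares and logistic regression, labels enter only through an affine term, so corrupted labels at free clients do not affect the guarantees.

**Work done by the free clients.** With Nesterov's method [3], a convex trial takes $O(\sqrt{1+L/\ell}\,\ln(2+L/\ell))$ free rounds. When $\ln N\le\sqrt\kappa$, the total in Theorem 1(b) is $\sqrt\kappa$ up to logarithmic factors. A nonconvex trial takes $O(1+L/\ell)$ free rounds, for a total of $O(Q)$ when $\ln N\le Q$. The free clients thus take over about as many rounds as the priority clients would have needed alone.

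**Consistency with training on priority clients only.** The uniform mixture has $K=0$ and $\delta\le2L$. With $\ell=10L$, (6) is at most $8J$, and we recover Nesterov's rate whatever the alignment.

**Simulated free clients.** Suppose each priority record has $b$ bits, and the loss on one record is a known convex, $L$-smooth function. The server can simulate one free client per possible record, which gives $\delta_*=0$ and $\ln N\le b$. Every such federation with a $\mu$-strongly convex objective can therefore be trained from aggregated gradients in $(\kappa b)^{1/3}$ rounds, up to logarithms, regardless of heterogeneity. The server's computation is proportional to the number of possible records.

## 4 Lower Bounds

A *$(T,E)$-algorithm* is any randomized procedure that knows $F_1,\dots,F_N$ completely, uses $T$ priority rounds with at most $E$ evaluations per client per round, and outputs a point $\hat w$. Its queries may lie anywhere in $\mathbb R^d$. We take $w_0=0$.

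**Theorem 3** (Optimality). *There are absolute constants $c_0,C>0$ with the following property. Let $T,E\ge1$, $\Lambda=\ln(2TE)$, $N\ge(2TE)^C$, $0\le\delta\le L$, and $R,\Delta>0$. In a dimension depending only on $T$ and $E$, every $(T,E)$-algorithm has the following hard instances. Each has two priority clients, $N$ free clients, $L$-smooth losses, and $\delta_*\le\delta$.*

*(a) All losses are $\mu_T$-strongly convex, $\|w^*\|\le R$, and with probability at least $1/2$,*
$$F(\hat w)-F^*\ge\mu_TR^2,\qquad\text{where}\quad \mu_T=\frac{c_0}{T^2}\Bigl(\delta+L\min\Bigl\{1,\frac{\ln N}{T\Lambda}\Bigr\}\Bigr).$$

*(b) $F(0)-\inf F\le\Delta$, and with probability at least $1/2$,*
$$\|\nabla F(\hat w)\|^2\ge\frac{c_0\Delta}{T\Lambda}\Bigl(\delta+L\min\Bigl\{1,\frac1\Lambda\sqrt{\frac{\ln N}{T}}\Bigr\}\Bigr).$$

The proof is in Appendix B.

**Comparison with the upper bounds.** Let $E$ be at most polynomial in $T$. Part (a) matches (7) up to a factor $\ln^3(2T)$ in the error, and part (b) matches Theorem 2 up to logarithmic factors. On $\mu$-strongly convex instances, an error below $\mu R^2$ requires $\mu_T<\mu$, that is,
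$$T=\Omega\Bigl(\sqrt{\delta/\mu}+\min\bigl\{\sqrt\kappa,\ (\kappa\ln N/\Lambda)^{1/3}\bigr\}\Bigr).$$
In particular, polynomially many local steps at the priority clients do not improve any of the exponents.

**The condition on $N$.** Some such condition is necessary. If $\delta_*=0$, then $\nabla F-\nabla F(0)$ lies in a known space of dimension at most $N$. The gradients at $N+1$ suitably chosen points then determine $\nabla F$.

## 5 Concluding Remarks

The value of a pool of free clients is governed by the curvature of its best mixture. Learning that mixture during training takes a number of priority rounds that depends only logarithmically on the size of the pool, and the resulting exponents are optimal for large pools.

Three questions remain open. We have not determined the optimal number of rounds when $N$ is below the polynomial threshold of Theorem 3. Our upper bounds use exact local gradients and full participation, so they do not cover the minibatch and sampling models of [1]. Finally, we assume that free clients follow the protocol, and we do not address their incentives.

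## References

[1] A. N. Ravi and I. Shomorony. Utilizing free clients in federated learning for focused model enhancement. arXiv:2310.04515, 2023.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[4] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[5] O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.

[6] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. NeurIPS, 2022.

[7] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

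[8] E. M. Chayti and S. P. Karimireddy. Optimization with access to auxiliary information. *TMLR*, 2024.

[9] B. Woodworth, K. Mishchenko, and F. Bach. Two losses are better than one: Faster optimization using a cheaper proxy. ICML, 2023.

[10] R. Gaucher, A. Dieuleveut, and H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.

[11] N. Tupitsa, S. Horváth, M. Takáč, and E. Gorbunov. Federated learning can find friends that are advantageous. arXiv:2402.05050, 2024.

[12] Y. Kiselman and K. Y. Levy. SP-CACW: Convergence-aware client weighting for selfish personalized learning. arXiv:2606.29322, 2026.

[13] Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, and K. Wu. A theory of multiple-source adaptation with limited target labeled data. AISTATS, 2021.

[14] Y. Dorn. The query complexity of unknown sparse gradient residuals. arXiv:2611.16638, 2026.

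[15] R. Jiang, Q. Jin, and A. Mokhtari. Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence. arXiv:2302.08580, 2023.

[16] R. Jiang and A. Mokhtari. Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization. arXiv:2306.02212, 2023.

[17] A. Mokhtari and F. Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.

[18] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

[19] R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 2013.

[20] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

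[21] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[22] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[23] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[24] J. Ullman. Private multiplicative weights beyond linear queries. PODS, 2015.

## Appendix A. Proof of Theorems 1 and 2

### A.1 Some definitions and preliminaries

We use co-coercivity [3, Theorem 2.1.5]: if $G$ is convex and $L$-smooth, then $\|h[G]\|^2\le L\langle h[G],s\rangle$. The next two lemmas are standard [20, 19], and we include their short proofs.

**Lemma A.1** (Exponential weights). *Let $\pi^1$ be uniform. Let $\pi^{t+1}$ result from reweighting $\pi^t$ with scores $c^t$ at rate $\beta$, where $|\beta c^t_k|\le1$. For every $\lambda$ and $n$,*
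$$\sum_{t\le n}\langle\lambda-\pi^t,c^t\rangle\le\frac{K(\lambda)}\beta+\beta\sum_{t\le n}\sum_k\pi_k^t(c_k^t)^2 .$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, and $\ln(1+x)\le x$,
$$\mathrm{KL}(\lambda\|\pi^t)-\mathrm{KL}(\lambda\|\pi^{t+1})=\beta\langle\lambda,c^t\rangle-\ln\sum_k\pi^t_ke^{\beta c_k^t}\ge\beta\langle\lambda-\pi^t,c^t\rangle-\beta^2\sum_k\pi_k^t(c_k^t)^2 .$$
Sum over $t$ and use $\mathrm{KL}(\lambda\|\pi^1)=K(\lambda)$. ∎

**Lemma A.2** (Outer loop). *The iterates (4) satisfy $F(x_J)-F^*\le2\ell\|x_0-w^*\|^2/J^2$.*

*Proof.* Let $g=\nabla F(x_{j+1})$. The exit condition of $\mathrm{Prox}$ is $\|g+\ell(x_{j+1}-y_j)\|\le\ell\|x_{j+1}-y_j\|$. Squaring gives $\langle g,x_{j+1}-y_j\rangle\le-\|g\|^2/(2\ell)$. By convexity and $A_{j+1}=\ell a_j^2$,
$$\begin{aligned}
A_{j+1}(F(x_{j+1})-F^*)-A_j(F(x_j)-F^*)&\le\langle g,\,A_{j+1}x_{j+1}-A_jx_j-a_jw^*\rangle\\
&=A_{j+1}\langle g,x_{j+1}-y_j\rangle+a_j\langle g,z_j-w^*\rangle\\
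&\le-\tfrac12a_j^2\|g\|^2+a_j\langle g,z_j-w^*\rangle\\
&=\tfrac12\|z_j-w^*\|^2-\tfrac12\|z_{j+1}-w^*\|^2 .
\end{aligned}$$
Hence $A_J(F(x_J)-F^*)\le\frac12\|x_0-w^*\|^2$. Also $\sqrt{A_{j+1}}-\sqrt{A_j}\ge a_j/(2\sqrt{A_{j+1}})=1/(2\sqrt\ell)$, so $A_J\ge J^2/(4\ell)$. ∎

### A.2 One trial

**Lemma A.3** (One trial). *Let Assumptions 1 and 2 hold and let $\ell\ge5\delta(\lambda)$. Every trial of $\mathrm{Prox}$ satisfies*
$$\frac{\|r^+\|}{\|r\|}\le\frac12+\langle\lambda-\pi,c\rangle,\qquad \max_k|\beta c_k|\le1,\qquad \beta\sum_k\pi_kc_k^2\le\frac14 .$$

We first derive Theorem 1, and prove the lemma in Section A.3.

**Counting the trials.** Consider the first $n$ trials, and suppose they all occur within the first $J$ calls. Let $q_t=\|r^+\|/\|r\|$ in trial $t$. Lemmas A.1 and A.3 give
$$\sum_{t\le n}q_t\le\frac{3n}4+\frac{2LK(\lambda)}\ell. \tag{9}$$

Suppose a call contains $I\ge1$ of these trials, started from the pairs $(u_0,r_0),\dots,(u_{I-1},r_{I-1})$, where $u_0=y$. Each pair fails the exit test, so $\|r_i\|>\ell\|u_i-y\|$. The map $u\mapsto\nabla F(u)+\ell(u-y)$ is $(L+\ell)$-Lipschitz. Therefore
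$$\|r_0\|\le\|r_{I-1}\|+(L+\ell)\|u_{I-1}-y\|\le(2+L/\ell)\|r_{I-1}\| .$$
The first $I-1$ ratios of this call thus have product at least $1/(2+L/\ell)$. Since $q\ge1+\ln q$, their sum is at least $I-1-\ln(2+L/\ell)$. Adding over the calls,
$$\sum_{t\le n}q_t\ge n-J\bigl(1+\ln(2+L/\ell)\bigr).$$

Together with (9), this gives
$$n\le4J\bigl(1+\ln(2+L/\ell)\bigr)+8LK(\lambda)/\ell .$$
In particular, every call terminates. Each call uses one more priority round, at $y$, which proves (6). The count holds for any sequence of inputs $y$. The error bound is Lemma A.2.

**Part (a).** Let $\Theta$ be the minimum in (7), attained at $\lambda$. Clearly $\Theta\ge L/T$, and the uniform mixture shows that $\Theta\le3L$. Some copy therefore has $16\Theta\le\ell\le32\Theta$. For this copy, $\ell\ge5\delta(\lambda)$, $8LK(\lambda)/\ell\le T/2$, and $L/\ell\le T$.

By (6), it completes $J=\lfloor T/(10+8\ln(2+T))\rfloor$ calls within $T$ rounds. If $J\ge1$, Lemma A.2 gives (7). If $J=0$, then $T$ is bounded by an absolute constant, and (7) follows from $F(w_0)-F^*\le LR^2/2$.

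**Part (b).** Let $\lambda$ attain $\delta_*$, and take $\ell=\max\{5\delta_*,\ \mu(\kappa\ln N)^{2/3}\}\ge\mu$. Restart (4) from the current iterate every $\lceil\sqrt{8\ell/\mu}\rceil$ calls, keeping $\pi$. Strong convexity gives $\|x-w^*\|^2\le2(F(x)-F^*)/\mu$, so by Lemma A.2 each epoch halves the gap.

Apply (6) to all the calls in $\lceil\log_2(1/\varepsilon)\rceil$ epochs. The claim follows from $L/\ell\le\kappa$ and $L\ln N/\ell\le(\kappa\ln N)^{1/3}$. This proves Theorem 1. ∎

### A.3 Proof of Lemma A.3

Let $\xi=\nabla m(u^+)=r+h[F_\pi]+\ell s$, so that $\|\xi\|\le\|r\|/4$. Taking the inner product with $s$ gives
$$\ell\|s\|^2+\langle h[F_\pi],s\rangle=\langle\xi-r,s\rangle\le\tfrac54\|r\|\,\|s\| .$$
Convexity gives $\langle h[F_\pi],s\rangle\ge0$. It follows that
$$\|s\|\le\frac{5\|r\|}{4\ell},\qquad \langle h[F_\pi],s\rangle\le\max_{x\ge0}\Bigl(\tfrac54\|r\|x-\ell x^2\Bigr)=\frac{25\|r\|^2}{64\ell}. \tag{10}$$

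The first inequality in (10) gives $|\beta c_k|\le\beta L\|s\|/\|r\|\le5/8$. The second, with co-coercivity of each $F_k$, gives
$$\beta\sum_k\pi_kc_k^2\le\frac{\beta}{\|r\|^2}\sum_k\pi_k\|h[F_k]\|^2\le\frac{\beta L\,\langle h[F_\pi],s\rangle}{\|r\|^2}\le\frac{25}{128}<\frac14 .$$

Finally,
$$r^+=r+h[F]+\ell s=\xi+h[F-F_\lambda]+\sum_k(\lambda_k-\pi_k)h[F_k].$$
By (10), $\|h[F-F_\lambda]\|\le\delta(\lambda)\|s\|\le\|r\|/4$. Take the inner product with $\operatorname{dir}(r^+)$ and divide by $\|r\|$ to obtain the remaining claim. ∎

### A.4 Extension to nonconvex objectives

We now prove Theorem 2. The surrogate is $(L+\ell)$-smooth, so each gradient step in a trial lowers it by at least $\varepsilon^2/(8(L+\ell))$. Step 1 therefore ends after $O(1+L/\ell)$ iterations, with $m(u^+)\le0$. The point $u$ meets neither stopping condition, so $s\ne0$.

From (5),
$$c[F-F_\pi]=\frac{|D[F-F_\pi]|}{\|s\|^2}+\frac{\|h[F-F_\pi]\|}{\|s\|},\qquad |c[G]|\le\tfrac32\operatorname{Lip}(\nabla G). \tag{11}$$

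**Rejected trials.** In a rejected trial,
$$\langle\lambda-\pi,c\rangle=c[F-F_\pi]-c[F-F_\lambda]>\frac\ell4-\frac32\delta(\lambda)\ge\frac\ell8 .$$
Rejection also implies $\ell/4<3L$, by (11). Hence $|\beta c_k|\le\ell/(24L)\le1$ and $\beta c_k^2\le\ell/16$. After $n$ rejections, Lemma A.1 gives $n\ell/8\le K(\lambda)/\beta+n\ell/16$. Thus $n\le576L^2K(\lambda)/\ell^2$.

**Accepted trials.** Consider an accepted trial with $\|\nabla F(u^+)\|>\varepsilon$. By (3) and (11),
$$F(u^+)-F(u)=m(u^+)-\frac\ell2\|s\|^2+D[F-F_\pi]\le m(u^+)-\frac\ell4\|s\|^2 .$$
If $m(u^+)\le-\varepsilon^2/(25\ell)$, then $F$ decreases by at least $\varepsilon^2/(25\ell)$. Otherwise $\|\nabla m(u^+)\|\le\varepsilon/2$, and the identity
$$\nabla F(u^+)=\nabla m(u^+)-\ell s+h[F-F_\pi]$$
gives $\varepsilon<\varepsilon/2+\frac54\ell\|s\|$. Then $\frac\ell4\|s\|^2>\varepsilon^2/(25\ell)$, and the same decrease holds.

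There are thus at most $25\ell\Delta/\varepsilon^2$ such trials. Adding the initial round and the final trial gives (8). Substituting the stated value of $\ell$ gives the last claim. ∎

## Appendix B. Proof of Theorem 3

The priority objective will be a chain laid along a random path in a known graph. We show that a priority round reveals little of the path, and that one fixed set of free losses has every such chain in its convex hull. Auxiliary notation here is independent of Appendix A.

### B.1 Some definitions and preliminaries

Fix an alphabet size $A$ and a word length $q$. Put $n=q(T+1)$ and $M=A^q$. The vertex set $V$ consists of the pairs $(t,x)$, where $1\le t\le n$ is a *layer* and $x$ is a word of length $q$. There is also a root $v_0=(0,1\cdots1)\notin V$.

For $1\le t\le n$ and each letter $a$, an edge leads from each vertex $(t-1,x_1\cdots x_q)$ to $(t,x_2\cdots x_qa)$. The edge set $\mathcal E$ has at most $nAM$ elements, and each vertex meets at most $2A$ edges.

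Independent uniform letters $a_1,\dots,a_n$ determine a random path $v_0,\dots,v_n$ with edges $e_1,\dots,e_n$. For $t\ge j+q$, the vertex $v_t$ is uniform on its layer and independent of $a_1,\dots,a_j$.

We work in $\mathbb R^V$, and $w_{v_0}$ denotes a fixed constant. Each edge carries a differentiable function $b_e$. We call this family *$H$-sparse* if every $w$ has a set $S(w)\subseteq V$ of size at most $H$ such that $b_e(w)=0$ and $\nabla b_e(w)=0$ whenever both endpoints of $e$ lie in $V\setminus S(w)$.

Divide the path into $T+1$ consecutive *blocks* of $q$ edges. For a known function $G$ and a number $\theta>0$, define
$$P_1=G+2\theta\!\!\sum_{e_t\text{ in odd blocks}}\!\!b_{e_t},\qquad P_2=G+2\theta\!\!\sum_{e_t\text{ in even blocks}}\!\!b_{e_t},\qquad F=\frac{P_1+P_2}2=G+\theta\sum_{t=1}^nb_{e_t}. \tag{12}$$

**Lemma B.1** (The end of the path stays hidden). *Suppose the family is $H$-sparse, $M\ge6TEH$, and the free losses do not depend on the path. For every $(T,E)$-algorithm there is a path for which $v_n\notin S(\hat w)$ with probability at least $1/2$.*

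*Proof.* Fix the algorithm's random seed. Consider a modified run in which, during round $r$, all blocks with index greater than $r$ are deleted from $P_1$ and $P_2$. By induction, its transcript after round $r$ depends only on $a_1,\dots,a_{rq}$.

Fix a round $r$ and a client. Let $j\in\{r-1,r\}$ have the parity of that client's blocks. Its retained blocks have index at most $j$, so each of its queries $w$ in this round depends only on $a_1,\dots,a_{jq}$.

Its deleted blocks have index at least $j+2$. Their edges therefore have endpoints $v_t$ with $t\ge(j+1)q$. Each such vertex is uniform on its layer and independent of $w$. Summing over layers, the probability that one of them lies in $S(w)$ is at most $|S(w)|/M\le H/M$. If none does, the modified answer at $w$ equals the true answer.

The modified output depends only on $a_1,\dots,a_{Tq}$, so $v_n\in S(\hat w)$ also has probability at most $H/M$. The total probability of all these events is at most $(2TE+1)H/M\le1/2$. Outside them, the true and modified runs coincide, by induction over the queries. Averaging over the seed and then fixing a path proves the lemma. ∎

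Assume now that $N\ge4|\mathcal E|$, and set
$$B=\min\Bigl\{n,\Bigl\lfloor\frac{\ln N}{\ln(4|\mathcal E|)}\Bigr\rfloor\Bigr\},\qquad g=\lceil n/B\rceil .$$
Then
$$\frac1g\ge\frac B{2n}\ge\frac14\min\Bigl\{1,\frac{\ln N}{n\ln(4|\mathcal E|)}\Bigr\}. \tag{13}$$
Write $\mathbf 1_\gamma\in\mathbb R^{\mathcal E}$ for the indicator vector of a path $\gamma$.

**Lemma B.2** (Every path is a mixture).

*(i) There are $N$ vectors in $\{0,1\}^{\mathcal E}$ whose convex hull contains $g^{-1}\mathbf 1_\gamma$ for every path $\gamma$. Each selects at most $2n/g$ edges, with at most one edge entering each layer.*

*(ii) There are $N$ vectors in $\{-1,1\}^{\mathcal E}$ whose convex hull contains $g^{-1/2}\mathbf 1_\gamma$ for every path $\gamma$.*

*Proof.* Split the layers into $\lceil n/g\rceil\le\min\{B,2n/g\}$ groups of at most $g$ layers. Assign each edge to the group of the layer it enters.

It suffices to find at most $4|\mathcal E|$ suitable vectors for each group. The Cartesian product of these sets has at most $(4|\mathcal E|)^B\le N$ elements, and its convex hull is the product of their convex hulls. Vectors may be repeated to obtain exactly $N$.

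For (i), the restriction of $g^{-1}\mathbf 1_\gamma$ to a group is nonnegative and sums to at most one. The zero vector and the coordinate vectors suffice.

For (ii), the restriction $x$ of $g^{-1/2}\mathbf 1_\gamma$ to a group has $\|x\|\le1$. Pad it with zeros to a length $m\le2|\mathcal E|$ that is a power of two. Let $h_1,\dots,h_m$ be the rows of a Hadamard matrix of order $m$. Then
$$x=\sum_i\frac{\langle h_i,x\rangle}{m}\,h_i,\qquad \sum_i\frac{|\langle h_i,x\rangle|}{m}\le\Bigl(\sum_i\frac{\langle h_i,x\rangle^2}{m}\Bigr)^{1/2}=\|x\|\le1 .$$
So $x$ lies in the convex hull of the $2m$ vectors $\pm h_i$. Discard the padded coordinates. ∎

### B.2 The convex instance

Take $q=1$, so that $n=T+1$. Put
$$\tau=\frac1{144n^3},\qquad H=\tau^{-2},\qquad A=M=6TEH .$$
Then $4|\mathcal E|\le(2TE)^C$. Let $w_{v_0}=n^{-1/2}$ and $\rho(w)=\sqrt{1+\|w\|^2}$. For an edge $e=(u,v)$, define
$$\psi_e(w)=w_u-w_v-2\tau\rho(w),\qquad b_e(w)=\tfrac12\max\{\psi_e(w),0\}^2 .$$
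This family is $H$-sparse, with $S(w)=\{v:|w_v|>\tau\rho(w)\}$. The threshold grows with $\|w\|$, so a query of large norm activates no more vertices than a small one can.

**Smoothness and convexity.** The gradient of $b_e$ is locally Lipschitz, and almost everywhere
$$\nabla^2b_e=\mathbf 1\{\psi_e>0\}\,\nabla\psi_e\nabla\psi_e^{\top}-2\tau\max\{\psi_e,0\}\,\nabla^2\rho .$$
We have $\psi_e\le\sqrt2\rho$ and $0\preceq\nabla^2\rho\preceq I/\rho$. The second term, with its sign, therefore lies between $-3\tau I$ and $0$.

Let $X$ be a set of edges with at most one entering each layer, so that each vertex meets at most two of them. For $x\in\mathbb R^V$, with $x_{v_0}=0$,
$$\sum_{e\in X}\langle\nabla\psi_e,x\rangle^2\le2\sum_{(u,v)\in X}(x_u-x_v)^2+8n\tau^2\|x\|^2\le9\|x\|^2 .$$
Hence, almost everywhere,
$$-3\tau|X|\,I\preceq\nabla^2\sum_{e\in X}b_e\preceq9I . \tag{14}$$
Because the gradients are locally Lipschitz, these bounds imply the corresponding global smoothness and convexity bounds.

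For $0<\theta\le L/20$, put $\nu=\theta/(12n^2)$ and $G(w)=\frac\nu2\|w\|^2$. Since $6n\tau\theta=\nu/2$, (14) shows that $P_1$ and $P_2$ are $\frac\nu2$-strongly convex and $L$-smooth.

**The free clients.** Take $\theta=\frac1{20}\max\{\delta,L/g\}$.

If $\delta\ge L/g$, let every free loss equal $G$. Then $\delta_*\le9\theta\le\delta$, by (14).

Otherwise let $F_k=G+g\theta\sum_e\xi_e^kb_e$, where $\xi^1,\dots,\xi^N$ come from Lemma B.2(i). For every path, $F$ is a mixture of these losses, so $\delta_*=0$. Here $g\theta=L/20$ and $3\tau(2n/g)\,g\theta=\nu/2$. By (14), each $F_k$ is $\frac\nu2$-strongly convex and $L$-smooth.

**The error.** Consider the unit vector with entries $n^{-1/2}$ on the path and zeros elsewhere. Every $b_{e_t}$ vanishes there, so $F^*\le\nu/2$. Since $F\ge G$, we also get $\|w^*\|\le1$.

Let $w$ satisfy $v_n\notin S(w)$. If $\|w\|^2\ge3$, then $F(w)\ge3\nu/2$. Otherwise $\rho(w)<2$, and
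$$\sum_{t=1}^n\psi_{e_t}(w)=n^{-1/2}-w_{v_n}-2n\tau\rho(w)\ge n^{-1/2}-6n\tau\ge\tfrac12n^{-1/2}.$$
By Cauchy–Schwarz, $\sum_tb_{e_t}(w)\ge1/(8n^2)$, so again $F(w)\ge\theta/(8n^2)=3\nu/2$. In both cases, $F(w)-F^*\ge\nu$.

Replace each loss $f$ by $R^2f(\cdot/R)$. This preserves smoothness, strong convexity, sparsity and $\delta_*$. By Lemma B.1, the error is at least $\nu R^2$ with probability at least $1/2$. By (13), $\nu/2\ge\mu_T$ when $c_0$ is small enough. This proves part (a). ∎

### B.3 The nonconvex instance

Take $A=2$ and $w_{v_0}=1$. Fix a nondecreasing $C^2$ function $\sigma$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\phi(x)=8+4\arctan x$. Then $0<\phi<16$ and $\phi'>0$ everywhere, and $\phi'\ge2$ on $[-1,1]$.

For a radius $D\ge\sqrt n$, define
$$\chi(w)=1-\sigma\Bigl(\frac{\|w\|^2}{2D^2}\Bigr),\qquad b_{(u,v)}(w)=-\chi(w)\,\sigma(w_u)\,\phi(w_v).$$
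The cutoff $\chi$ equals $1$ for $\|w\|\le D$ and $0$ for $\|w\|^2\ge2D^2$. It satisfies $\|\nabla\chi\|\le C/D$ and $\|\nabla^2\chi\|\le C/D^2$.

The family is $8D^2$-sparse. Take $S(w)=\{v:w_v>\frac12\}$ if $\|w\|^2<2D^2$, and $S(w)=\emptyset$ otherwise.

**Smoothness.** For $\xi\in[-1,1]^{\mathcal E}$, put
$$U_\xi(w)=\sum_{e=(u,v)}\xi_e\,\sigma(w_u)\,\phi(w_v).$$
On the support of $\chi$, at most $2(8D^2+1)$ terms have a nonzero value or gradient. Each vertex meets at most four edges. Thus $|U_\xi|\le CD^2$ and $\|\nabla U_\xi\|\le CD$ there. The absolute row sums of $\nabla^2U_\xi$ are at most $C$, and hence so is its norm. By the product rule, $\sum_e\xi_eb_e=-\chi U_\xi$ is $C_1$-smooth for an absolute constant $C_1\ge1$.

If $\xi$ is the indicator of a path, then $|U_\xi|\le16n$ and $\|\nabla U_\xi\|\le C\sqrt n$. Consequently $\|\nabla\sum_tb_{e_t}\|\le C_2\sqrt n$, where $C_2$ does not depend on $D\ge\sqrt n$.

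Fix $D=(C_2+1)\sqrt n$ and $H=8D^2=8(C_2+1)^2q(T+1)$. Let $q$ be the least positive integer with $2^q\ge6TEH$. Then $q\le C\Lambda$, $n\le CT\Lambda$, and $4|\mathcal E|\le(2TE)^C$.

**The free clients.** Take $\theta=\max\{\delta,L/\sqrt g\}/(3C_1)$ and $G(w)=\frac\theta2\|w\|^2$. The priority losses are $L$-smooth, because $\theta+2\theta C_1\le L$.

If $\delta\ge L/\sqrt g$, let every free loss equal $G$. Then $\delta_*\le\theta C_1\le\delta$.

Otherwise let $F_k=G+\sqrt g\,\theta\sum_e\xi_e^kb_e$, with the vectors of Lemma B.2(ii). These losses are $L$-smooth, and $\delta_*=0$ for every path.

**The gradient.** We claim that $\|\nabla F(w)\|\ge\theta$ whenever $v_n\notin S(w)$. If $\|w\|\ge D$, then $\|\nabla F(w)\|\ge\theta(D-C_2\sqrt n)\ge\theta$.

If $\|w\|<D$, then $\chi=1$ near $w$, and $w_{v_n}\le\frac12$. Let $t\ge1$ be the first index with $x:=w_{v_t}<1$. Then $\sigma(w_{v_{t-1}})=1$. The edge $e_{t+1}$, if present, contributes a nonpositive amount to $\partial F/\partial w_{v_t}$. Hence
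$$\frac{\partial F}{\partial w_{v_t}}(w)\le\theta\bigl(x-\phi'(x)\bigr)\le-\theta .$$
The last step uses $\phi'\ge2$ when $-1\le x<1$, and $\phi'>0$ when $x<-1$. This proves the claim.

Finally, $F(0)\le0$ and $\inf F\ge-16n\theta$. Replace each loss $f$ by $\alpha^2f(\cdot/\alpha)$, where $\alpha^2=\Delta/(16n\theta)$. The initial gap is now at most $\Delta$. By Lemma B.1, with probability at least $1/2$,
$$\|\nabla F(\hat w)\|^2\ge\theta^2\alpha^2=\frac{\theta\Delta}{16n}.$$
Substituting $\theta$, and using (13) with $n\le CT\Lambda$ and $\ln(4|\mathcal E|)\le C\Lambda$, proves part (b). ∎
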